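# Memory Lower Bounds for Listing Generalization-Aware Subgroups by Scans and Count Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization-aware interestingness measures compare a pattern with all of its generalizations. Lemmerich, Becker and Puppe mine such patterns by a levelwise search with difference-based optimistic estimates. If this search evaluates $W$ candidates, it needs work and memory of about $W$. For traditional measures, depth-first search matches the work of a levelwise search with almost no memory. We show that no strategy achieves this for generalization-aware measures. We consider the task of listing all patterns, of any length, that reach a quality threshold, and randomized algorithms that access the data by sequential scans or count queries. For every $\sigma<1$ there is an $\varepsilon>0$ such that memory $W^\sigma$ forces worst-case work $W^{1+\varepsilon}$. Memory $W^{o(1)}$ forces work $W^{\log_2 3-o(1)}$. These bounds need no complexity assumption and hold whatever estimates are used. Conversely, for binary targets and $L\le W$ we give an algorithm with memory $L$ and work $W(W/L)^{\log_2 3-1}$, up to factors polynomial in the number of selectors and the logarithm of the number of instances. The exponent $\log_2 3$ is therefore exact.

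## 1 Introduction

Subgroup discovery [14] searches a dataset for describable subsets in which a target concept behaves unusually. Suppose that a loan defaults in 5% of all cases, but in 20% of the cases described by `self-employed ∧ renting`. This is informative only if neither condition alone gives a similar rate. *Generalization-aware* measures therefore score a pattern by its gain over the best of all its generalizations.

Lemmerich, Becker and Puppe [16] introduced difference-based optimistic estimates for these measures. They embedded them in an apriori-style search, which stores candidates so that the best target share among generalizations can be passed from level to level. In their experiments, the runs that failed did so for lack of memory, and they proposed other search strategies, such as reverse depth-first search, as a topic for further study. For traditional measures the remedy is easy. A depth-first search stores one path and evaluates essentially the same patterns.

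In this paper we determine how far the memory use of their algorithm can be improved. Let $W$ be the number of candidates it evaluates when listing all patterns above a threshold, with no length limit. For algorithms that access the data by scans or count queries, we prove the following worst-case results.

- Work $W^{1+o(1)}$ requires memory $W^{1-o(1)}$.
- With polynomial memory, the best possible exponent of $W$ is exactly $\alpha=\log_2 3\approx1.585$.
- For binary targets, reducing the memory by a factor $F$ increases the work by a factor of at most about $F^{\alpha-1}$.

The lower bounds allow randomization, arbitrary estimates and unlimited computation. They extend to top-$k$ search, even for $k=1$, for strategies that score every pattern not pruned by an estimate of the kind used in [16].

Section 2 fixes the task and the model, and Section 3 reviews related work. Section 4 proves a general lower bound, and Section 5 presents the algorithm. Section 6 derives the exponents and compares them. Section 7 concludes.

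## 2 Background

A dataset consists of $N$ instances, each positive or negative. A set $\Sigma=\{s_1,\dots,s_m\}$ of boolean *selectors* is given. A *pattern* $P\subseteq\Sigma$ covers the instances on which all its selectors are true. It covers $p_P$ positives, $n_P$ negatives and $i_P=p_P+n_P$ instances, and its target share is $\tau_P=p_P/i_P$. The proper subsets of $P$ are its *generalizations*, and those of size $|P|-1$ are *direct*. For a fixed $a\in[0,1]$, the quality of $P$ is

$$r^a(P)=i_P^a\cdot\Big(\tau_P-\max_{H\subsetneq P}\tau_H\Big).$$

We set $r^a(P)=0$ if $P=\emptyset$ or $i_P=0$. The *listing task* is to output all $P$ with $r^a(P)\ge\theta$, for a given $\theta>0$.

An *optimistic estimate* at $P$ bounds the quality of all proper supersets of $P$, on every dataset. We call it *local* if it depends only on the target and the selectors in $P$. Let $M_P=\max_{H\subseteq P}\tau_H$ and $\delta_P=\min_{s\in P}(n_{P\setminus\{s\}}-n_P)$. Theorems 1 and 2 of [16] give the local estimate

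$$oe(P)=\min\Big\{\,p_P^a(1-M_P),\ \max_{0<p\le p_P}\frac{p^a\,\delta_P}{p+\delta_P}\Big\}.$$

For $a=0$ the second term is replaced by $\delta_P/(1+\delta_P)$, and for $P=\emptyset$ it is omitted. We set $oe(P)=0$ if $p_P=0$.

If $P''\subsetneq P'\subseteq P$ and $s\in P'\setminus P''$, an instance covered by $P\setminus\{s\}$ but not by $P$ is covered by $P''$ but not by $P'$. So $\delta_P$ is the best of the differences allowed in [16], and it does not increase when selectors are added. Neither does $oe$.

A pattern is a *candidate* if all its generalizations $H$ satisfy $oe(H)\ge\theta$. By monotonicity it suffices to check the direct ones. The candidates form a family $\mathcal C$ that is closed under subsets and contains every solution. They are the patterns that the algorithm of [16] evaluates at threshold $\theta$. We write $W=|\mathcal C|$, and $\tilde O$ hides factors polynomial in $m$ and $\log N$.

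A *scan algorithm* with *memory* $S$ and *width* $b\le S$ keeps a state of $S$ bits and makes $R$ scans. A scan reads the instances in their stored order and maintains an accumulator of $b$ bits, initially zero. After each instance, the accumulator is replaced by a function of the state, the accumulator and the instance. At the end of the scan, the state is replaced by a function of the state and the accumulator. Each update may also append patterns, determined by the same arguments, to a write-only output.

All these functions are arbitrary. They may depend on $m,N,a,\theta$, the number of the scan, the position within it, and a free random string. The algorithm *solves* the task on a dataset if, with probability at least $2/3$, the set of written patterns is exactly the solution. Repetitions are allowed. Its *work* is $bR$.

The model includes two standard ones.

- With $b=S$, it contains every multi-pass streaming algorithm.
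- With $b=2\lceil\log_2(N+1)\rceil$, a scan can answer a *count query*, which returns $p_P$ and $n_P$ for one description $P$. An algorithm that makes $T$ adaptive count queries thus has work $O(T\log N)$. The bitsets or other structures that answer the queries are not charged to its memory.

The algorithm of [16] has memory and work $\tilde O(W)$.

## 3 Related Work

Levelwise search goes back to apriori [1] and was used for comparisons with generalizations by Batal and Hauskrecht [3]. Tighter estimates [10,16] reduce the number of candidates. Grosskreutz and Paurat [9] reduced the memory needed for the different task of finding relevant subgroups. Liberty et al. [17] proved space lower bounds for sketches of itemset frequencies. We know of no earlier lower bound that relates memory to work for generalization-aware measures.

Our proof cuts a computation into phases and bounds the output of each, following Borodin and Cook [7]. Beame, Tompa and Yan [5] used this method for communication, and Klauck [13] combined it with a direct product theorem for disjointness. Lemma 2 is a corruption bound for disjointness under a product distribution, in the line of [2,4,8]. We prove it because we need its dependence on the number of parties. In our setting the disjointness problems behind different outputs overlap heavily. We therefore measure progress by the generalizations of the output patterns, using the Kruskal–Katona theorem [12,15] in this form:

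*For integers $d\le\ell\le u$, the members of a family of at least $\binom u\ell$ sets of size $\ell$ have at least $\binom ud$ distinct subsets of size $d$.*

Splitting the ground set to save space in subset transforms is a known idea, see Björklund et al. [6]. Our algorithm adapts the split to a family that is only discovered during the search. The inequality behind its exponent is familiar from counting odd binomial coefficients [11].

## 4 Lower Bounds for Generalization-Aware Subgroup Mining

A search that stores no statistics can score $P$ by evaluating all its $2^{|P|}$ subsets again. If nothing is pruned, this takes $\sum_P2^{|P|}=3^m=W^\alpha$ evaluations. In this section we show that such repetition is unavoidable. We first construct datasets in which a long pattern is optimal unless one of a few hidden generalizations partly explains it. We then bound how reliably their absence can be established, and combine the two steps.

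### 4.1 Datasets with Hidden Generalizations

Fix $1\le j\le\ell-2$ and $\ell<m$. A $j$-set is a pattern of size $j$. Put

$$\kappa=\binom\ell j,\qquad t=\lceil\log_2(8\kappa)\rceil,\qquad\text{so that}\quad 8\kappa\le2^t<16\kappa,\quad t\le m+3 .$$

Let $x=(x^1,\dots,x^t)$ consist of $t$ bit vectors indexed by the $j$-sets. A $j$-set $H$ is *marked* if $x^1_H=\dots=x^t_H=1$. An $\ell$-set is *free* if it contains no marked set.

The *type* of an instance is the set of selectors true on it, so $P$ covers type $T$ exactly if $P\subseteq T$. To put *weight* $w$ on a type means to add $|w|$ instances of that type, positive if $w>0$ and negative if $w<0$. With $c=m-\ell$ and $g=2(\ell-j)^2-1$, the dataset $D_x$ contains:

1. four positives and four negatives of type $\Sigma$ and of each type of size $m-1$;
2. weight $2(1-c^2)$ on $\Sigma$, weight $2(2c-1)$ on each type of size $m-1$, and weight $-4$ on each type of size $m-2$;
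3. for each $j$-set $H$, weight $g-t$ on $H$ and weight $-g$ on each direct generalization of $H$;
4. for each $h\le t$ and each $j$-set $H$, one instance of type $H$, which is positive exactly if $x^h_H=1$.

Each of these instances is followed by a *twin* of type $\emptyset$ with the opposite label. The data are stored in $t$ consecutive *segments*. Segment $h$ holds the instances of item 4 with index $h$ and their twins. All remaining instances are at the front of segment 1. Thus segment $h$ depends only on $x^h$.

**Lemma 1.** *All datasets $D_x$ have the same size $N=O\big(m^3\binom mj\big)$. For each $a\in[0,1]$ there is a $\theta>0$, independent of $x$, with the following properties.*

*(i) The free sets have quality $\theta$, and all other patterns have smaller quality.*

*(ii) Every local optimistic estimate exceeds $\theta$ at every $P\ne\Sigma$. In particular, $W=2^m$.*

*Proof.* The size follows from $g\le2m^2$. By symmetry, $i_P$ depends only on $|P|$, and it does not depend on $x$. Denote it by $I_{|P|}$. Then $I_j\ge I_\ell\ge I_m\ge8$.

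Let $\mathrm{ex}(P)=p_P-n_P$, so that $\tau_P=\frac12+\mathrm{ex}(P)/(2i_P)$. The twins give $\mathrm{ex}(\emptyset)=0$ and affect no other pattern. Let $P\neq\emptyset$ and $d=m-|P|$. Item 1 contributes nothing to $\mathrm{ex}(P)$, and item 2 contributes

$$2(1-c^2)+2(2c-1)d-4\binom d2=2-2(|P|-\ell)^2 .$$

Let $y_H$ be the number of zeros among $x_H^1,\dots,x_H^t$. The instances added for $H$ in items 3 and 4 contribute nothing unless $P\subseteq H$. They contribute $g-2y_H$ if $P=H$, and $g-2y_H-g(j-|P|)\le0$ if $P\subsetneq H$. In particular, $\mathrm{ex}(H)=1-2y_H$. Hence

$$\mathrm{ex}(P)=2\ \text{ if }|P|=\ell,\qquad \mathrm{ex}(P)=1\ \text{ if $P$ is marked},\qquad \mathrm{ex}(P)\le0\ \text{ otherwise}.$$

Put $\theta=I_\ell^{a-1}$. Since $\tau_\emptyset=\frac12$, patterns with $\mathrm{ex}(P)\le0$ have quality at most $0$. A marked set has quality $I_j^{a-1}/2\le\theta/2$. An $\ell$-set has share $\frac12+1/I_\ell$. The best share among its generalizations is $\frac12$ if it is free, and larger otherwise. This proves (i).

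For (ii), note that all shares are at most $\frac58$. Take a selector $s^*\notin P$ and redefine it to cover only the following instances of item 1: the four positives of type $\Sigma$, and the negatives of type $\Sigma\setminus\{s\}$ for $s\in P$. This does not change a local estimate at $P$. Now $P\cup\{s^*\}$ covers four positives and no negative. Its generalizations have share at most $\frac58$ if they omit $s^*$, and at most $\frac12$ if they contain it. The estimate is therefore at least $\frac38\cdot4^a$, whereas $\theta\le8^{a-1}\le\frac14\cdot4^a$. □

As an example, take $j\approx m/3$ and $\ell\approx2m/3$. For random $x$, most $\ell$-sets are free, and checking each one separately takes $\binom m\ell\binom\ell j=3^{m-o(m)}$ evaluations. It remains to show that an algorithm cannot share much of this effort between patterns, even with statistics more elaborate than counts.

### 4.2 Certifying the Absence of Marked Sets

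Let $J$ be a finite set and $\mu$ the uniform distribution on $q$-tuples of vectors in $\{0,1\}^J$. A *box* is a product $B_1\times\dots\times B_q$ with $B_h\subseteq\{0,1\}^J$. For $Z\subseteq J$, let $E_Z$ be the event that no coordinate in $Z$ equals $1$ in all $q$ vectors.

**Lemma 2.** *For every box $B$ and every $Z\subseteq J$,*

$$\mu(B\cap E_Z)\le\mu(B)\exp\Big(-\frac{|Z|}{2^{q+2}}\Big)+\exp\Big(-\frac{|Z|}{16q}\Big).$$

*Proof.* Assume $B\cap E_Z\neq\emptyset$. Let $\rho$ be uniform on $B\cap E_Z$ and $\nu$ uniform on $B$. The relative entropies are

$$\mathrm{KL}(\rho\|\nu)=\ln\frac{\mu(B)}{\mu(B\cap E_Z)},\qquad \mathrm{KL}(\rho\|\mu)=\ln\frac1{\mu(B\cap E_Z)} .$$

Reveal the columns $(x_H^1,\dots,x_H^q)$, $H\in J$, in a fixed order. Fix $H\in Z$ and values of the earlier columns that have positive probability under $\rho$. Let $\rho',\nu',\mu'$ be the conditional laws of column $H$. Then $\mu'$ is uniform, $\nu'$ is a product law because $B$ is a box, and $\rho'$ gives probability zero to the all-ones column.

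Let $\pi_h$ be the probability under $\rho'$ that bit $h$ is $1$, and let $\pi$ be the product law with these marginals. Every product law $\omega$ satisfies $\mathrm{KL}(\rho'\|\omega)=\mathrm{KL}(\rho'\|\pi)+\mathrm{KL}(\pi\|\omega)$. Therefore

$$\mathrm{KL}(\rho'\|\nu')\ \ge\ \mathrm{KL}(\rho'\|\pi)\ \ge\ -\ln\Big(1-\prod_h\pi_h\Big)\ \ge\ \prod_h\pi_h, \tag{1}$$

$$\mathrm{KL}(\rho'\|\mu')\ \ge\ \mathrm{KL}(\pi\|\mu')\ \ge\ \frac12\sum_h(1-2\pi_h)^2 . \tag{2}$$

Line 1 uses that the support of $\rho'$ has $\pi$-measure at most $1-\prod_h\pi_h$. Line 2 uses Pinsker's inequality for each bit.

Let $d=\sum_h|1-2\pi_h|$. If $d\le\frac12$, then $\prod_h2\pi_h\ge1-d\ge\frac12$, so (1) is at least $2^{-q-1}$. Otherwise (2) is at least $d^2/(2q)\ge1/(8q)$ by Cauchy–Schwarz. In both cases,

$$2^{q+1}\,\mathrm{KL}(\rho'\|\nu')+8q\,\mathrm{KL}(\rho'\|\mu')\ge1 .$$

Average over the earlier columns under $\rho$ and sum over $H\in Z$. The columns outside $Z$ have nonnegative relative entropies, so the chain rule gives

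$$2^{q+1}\,\mathrm{KL}(\rho\|\nu)+8q\,\mathrm{KL}(\rho\|\mu)\ge|Z| .$$

One of the two summands is at least $|Z|/2$. This bounds $\mu(B\cap E_Z)$ by the corresponding term in the claim. □

The second term has an exponent that is nearly linear in $|Z|$. Thus, however rare the marked sets are, ruling them out among many generalizations costs about one bit per generalization, up to a factor $O(q)$.

### 4.3 A Trade-off between Memory and Work

**Theorem 1.** *Let $m$ be sufficiently large, and let $j,\ell,u$ be integers with $2\sqrt m\le j\le\ell-2$, $\ell\le u\le m$ and $\binom m\ell\ge m^2\binom u\ell$. Suppose that a scan algorithm solves the listing task on every $D_x$, for the threshold of Lemma 1, with memory*

$$m\le S\le m^{-5}\binom uj\Big/\binom\ell j .$$

*Then its work is at least*

$$m^{-8}\binom m\ell\binom uj\Big/\binom u\ell .$$

*Proof.* We divide the scans into phases, show that a phase is unlikely to clear many $j$-sets, and deduce that it writes few patterns. Put

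$$z=m^{-4}\binom uj\ \ge\ m\kappa S,\qquad \lambda=\Big\lfloor\frac z{32t^2b}\Big\rfloor .$$

We have $\kappa\ge\binom{j+2}2\ge2m\ge t$. For large $m$, also $32t^2\le32\cdot2^t<512\kappa\le m\kappa$. Since $b\le S$, this gives $\lambda\ge1$. A *phase* consists of $\lambda$ consecutive scans, except that the last one may be shorter.

*Step 1: typical inputs.* Choose $x$ uniformly. An $\ell$-set fails to be free with probability at most $\kappa2^{-t}\le\frac18$. By Markov's inequality, at least half of the $\ell$-sets are free with probability at least $\frac34$. By averaging, we can fix the random string so that the following holds with probability at least $\frac34\cdot\frac23=\frac12$:

(A) At least half of the $\ell$-sets are free, and the algorithm writes exactly the free sets.

The next property fails with probability at most $t\,2^m2^{-\binom{j+2}2}\le t\,2^{-m}$:

(B) For each $h\le t$, every $(j+2)$-set contains a $j$-set $H$ with $x_H^h=1$.

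*Step 2: one phase.* Fix a phase, a state $w$ and a segment $h$. For any $x$, run this phase on $D_x$ starting from $w$, whether or not the actual computation reaches $w$. Let $\mathcal O$ be the family of $\ell$-sets written while segment $h$ is being read. Output at the end of a scan is attributed to segment $t$. Let $Z$ consist of the $j$-sets $H$ that lie in a member of $\mathcal O$ and have $x_H^h=1$. Call $x$ *lucky* if all members of $\mathcal O$ are free and $|Z|\ge z$.

The *transcript* of the phase lists the accumulator at the end of each segment in each scan. It has at most $\lambda tb\le z/(32t)$ bits, and together with $w$ it determines the state during each scan. An input produces a given transcript exactly if, in each scan, each segment turns its prescribed incoming accumulator into its prescribed outgoing one. This is a separate condition on each of $x^1,\dots,x^t$, so these inputs form a box. Moreover, the transcript and $x^h$ determine $\mathcal O$ and $Z$.

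Now fix $x^h$. The transcripts partition the choices of the other $q=t-1$ vectors into at most $\exp(z/(32t))$ boxes, and $Z$ is constant on each. If $x$ is lucky, no member of $Z$ is marked. As $x^h$ equals $1$ on $Z$, the other vectors then satisfy $E_Z$. We sum Lemma 2 over the boxes with $|Z|\ge z$ and average over $x^h$:

$$\begin{aligned}
\Pr[x\text{ is lucky}]&\le\exp\Big(-\frac z{2^{t+1}}\Big)+\exp\Big(\frac z{32t}-\frac z{16t}\Big) &&(3)\\
&\le2\exp\Big(-\frac z{32\kappa}\Big) &&(4)\\
&\le2\exp(-mS/32). &&(5)
\end{aligned}$$

Line 4 uses $2^t<16\kappa$ and $t\le\kappa$. Line 5 uses $z\ge m\kappa S$.

*Step 3: counting phases.* Take a union bound over the first $2^m$ phases, the $2^S$ states and the $t$ segments. Since $S\ge m$, the total probability is at most $2t\,4^S\exp(-mS/32)=o(1)$. Hence some $x$ satisfies (A) and (B) and is lucky for none of these choices. Consider the actual computation on this $D_x$.

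Suppose that $|\mathcal O|\ge\binom u\ell$ for some segment in one of the first $2^m$ phases. By the Kruskal–Katona theorem, the members of $\mathcal O$ have at least $\binom u{j+2}$ subsets of size $j+2$. By (B), each of these contains a member of $Z$, and a $j$-set lies in at most $m^2$ of them. Thus

$$|Z|\ge m^{-2}\binom u{j+2}\ge m^{-4}\binom uj=z .$$

By (A), all members of $\mathcal O$ are free. So $x$ is lucky, a contradiction.

Each of these phases therefore writes fewer than $t\binom u\ell$ distinct $\ell$-sets. By (A), the number $\Phi$ of phases satisfies

$$\Phi\ge\frac{\binom m\ell}{2t\binom u\ell}\ge2 .$$

This also holds, trivially, if $\Phi>2^m$. Finally, $R\ge(\Phi-1)\lambda\ge\Phi\lambda/2$ and $\lambda\ge z/(64t^2b)$, so

$$bR\ge\frac{z\binom m\ell}{256\,t^3\binom u\ell}.$$

For large $m$ we have $256t^3\le m^4$, and the claim follows. □

The theorem makes no assumption about how the algorithm prunes, so better estimates cannot avoid it. It also applies to the mean-based measures of [16], which coincide with $r^a$ on a numeric target with values $0$ and $1$.

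## 5 Algorithm

We now combine depth-first and levelwise search. The algorithm branches on selectors until the remaining candidates fit into memory. It then recomputes statistics over the selectors fixed by branching and propagates them over the others. It does not need to know $W$.

**Theorem 2.** *For a binary target and every integer $L\ge1$, a deterministic scan algorithm solves the listing task with memory $\tilde O(L)$ and at most $(m+1)^2\big(1+3m(W/L)^\alpha\big)$ scans, each of which answers at most $(m+1)L$ count queries. For $L\le W$, its work is $\tilde O\big(W(W/L)^{\alpha-1}\big)$.*

*Proof.* We first describe a subroutine. Let $A$ be a pattern, and let $\mathcal Q$ be a subset-closed family of patterns disjoint from $A$. For each $A'\subseteq A$, one scan counts the positives and negatives of $A'\cup Q$ for all $Q\in\mathcal Q$. For each $Q$ we retain the counts for $A'=A$ and for the direct generalizations $A'$ of $A$. We also retain the maximum of $\tau_{A'\cup Q}$ over $A'\subsetneq A$, ignoring patterns that cover nothing. The identity

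$$\max_{H\subsetneq A\cup Q}\tau_H=\max\Big\{\max_{A'\subsetneq A}\tau_{A'\cup Q},\ \max_{s\in Q}M_{A\cup (Q\setminus\{s\})}\Big\}$$

then yields $r^a(A\cup Q)$ and $M_{A\cup Q}$ in order of increasing $|Q|$. The retained counts give $\delta_{A\cup Q}$, and hence $oe(A\cup Q)$. Repeating this for the direct generalizations of $A$ gives the estimates of all direct generalizations of each $A\cup Q$. So at most $(m+1)2^{|A|}$ scans and memory $\tilde O(|\mathcal Q|)$ suffice to score all patterns $A\cup Q$ and to decide which are candidates.

A *node* is a pair $(A,d)$ with $A\subseteq\{s_1,\dots,s_d\}$. It represents the subset-closed family

$$\mathcal C(A,d)=\{Q\subseteq\{s_{d+1},\dots,s_m\}:A\cup Q\in\mathcal C\}.$$

The search starts at $(\emptyset,0)$. At a node it builds $\mathcal C(A,d)$ level by level, with at most $m+1$ calls of the subroutine. The first call has $\mathcal Q=\{\emptyset\}$. In later calls, $\mathcal Q$ consists of the members found so far and those sets of the next level whose direct generalizations have all been found.

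If a call brings the number of members above $L$, the node is *heavy*. Its statistics are discarded, and the children $(A,d+1)$ and $(A\cup\{s_{d+1}\},d+1)$ are processed in turn. Otherwise the family is completed, and the patterns $A\cup Q$ of quality at least $\theta$ are written.

Every call has $|\mathcal Q|\le(m+1)L$, which gives the memory bound. A node with $d=m$ is never heavy, and the candidates of a node are partitioned between its children. Hence the output is correct.

To count scans, let $w=|\mathcal C(A,d)|$, and let $w_0$ and $w_1$ be the sizes at the two children. Then $w=w_0+w_1$. Also $w_1\le w_0$, because $\mathcal C$ is closed under subsets. The difference $(w_0+w_1)^\alpha-w_0^\alpha$ is nondecreasing in $w_0$ and equals $2w_1^\alpha$ at $w_0=w_1$. Therefore

$$2^{|A|}w_0^\alpha+2^{|A|+1}w_1^\alpha\le2^{|A|}w^\alpha .$$

By induction, the sum of $2^{|A|}w^\alpha$ over the visited nodes of any one depth is at most $W^\alpha$. So the sum of $2^{|A|}$ over the heavy nodes of that depth is at most $(W/L)^\alpha$. The two children of a heavy node together cost at most $3(m+1)^22^{|A|}$ scans. Summing over the depths $0,\dots,m-1$ and adding the root proves the bound. □

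## 6 Evaluation

We evaluate Theorem 1 for three choices of parameters and compare the results with the algorithm.

**Theorem 3.** *Fix $a\in[0,1]$. In each case below, for all sufficiently large $m$ there is a family of datasets with $m$ selectors, a common threshold and $W=2^m$, such that the statement holds for every scan algorithm that solves the listing task on this family.*

*(a) For every $\varepsilon>0$ there is a $\sigma>0$ such that memory at most $W^\sigma$ forces work at least $W^{\alpha-\varepsilon}$.*

*(b) For every $\sigma\in(0,1)$ there is an $\varepsilon>0$ such that memory at most $W^\sigma$ forces work at least $W^{1+\varepsilon}$.*

*(c) For every $\eta>0$ there is an $\varepsilon>0$ such that memory at most $W^\varepsilon$ forces work at least $W^{1+\varepsilon}$, with $N\le W^\eta$.*

*Proof.* Unused memory can be added, so we may assume $S\ge m$. Let $\mathrm{ent}$ be the binary entropy function. In each case we choose a constant $\zeta\in(0,\frac14)$, put $v=\lfloor\zeta m\rfloor$, and use $\binom mv\le2^{\mathrm{ent}(\zeta)m}$. In each case $\binom m\ell/\binom u\ell$ grows exponentially in $m$, so the conditions of Theorem 1 on $j,\ell,u$ hold for large $m$.

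(a) Choose $\zeta$ with $\mathrm{ent}(\zeta)<\varepsilon$. Let $j=\lfloor m/3\rfloor$, $\ell=2j$ and $u=\ell+v$. Then

$$\binom uj\Big/\binom\ell j=\prod_{y=1}^v\frac{2j+y}{j+y}\ge(3/2)^v,$$

so $\sigma=\zeta/2$ satisfies the memory condition. Further, $\binom u\ell\le\binom mv$ and $\binom m\ell\binom uj\ge\binom m\ell\binom\ell j=3^{m-o(m)}$. The work is at least $2^{(\alpha-\mathrm{ent}(\zeta))m-o(m)}$.

(b) Choose $\zeta$ with $2\zeta+\mathrm{ent}(\zeta)<1-\sigma$. Let $\ell=\lfloor m/2\rfloor$, $j=\ell-v$ and $u=2j$. Then $\binom uj=2^{(1-2\zeta)m-o(m)}$ and $\binom\ell j\le\binom mv$, so the memory condition holds. Further, $\binom m\ell=2^{m-o(m)}$ and

$$\binom uj\Big/\binom u\ell=\prod_{y=1}^v\frac{j+y}{j-v+y}\ge(1+v/j)^v\ge(1+\zeta)^v .$$

Any positive $\varepsilon<\zeta\log_2(1+\zeta)$ is sufficient.

(c) Choose $\gamma\in(0,\frac14)$ with $\mathrm{ent}(\gamma)<\eta$, and $\zeta$ with $\mathrm{ent}(\zeta)<\gamma$. Let $j=\lfloor\gamma m\rfloor$, $\ell=\lfloor m/2\rfloor$ and $u=\ell+v$. Lemma 1 gives $N\le W^\eta$. We have $\binom uj/\binom\ell j\ge(1+j/m)^v=2^{\Omega(m)}$, so the memory condition holds for small $\varepsilon$. Since $\binom uj\ge2^j$ and $\binom u\ell\le\binom mv$, the work is at least $2^{(1+\gamma-\mathrm{ent}(\zeta))m-o(m)}$. □

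In all these datasets $N=\tilde O(W)$, and factors polynomial in $m$ and $\log N$ are $W^{o(1)}$. Table 1 therefore holds both for work and for the number of count queries. Part (c) shows that a polynomial loss occurs even when there are far fewer instances than candidates.

**Table 1.** Worst-case work of scan algorithms for the listing task with a binary target.

| Memory | Lower bound | Upper bound |
|---|---|---|
| polynomial in $m$ and $\log N$ | $W^{\alpha-o(1)}$ | $\tilde O(W^\alpha)$ |
| $\tilde O(W^\sigma)$, $0<\sigma<1$ | $W^{1+\varepsilon(\sigma)}$ with $\varepsilon(\sigma)>0$ | $\tilde O(W^{1+(1-\sigma)(\alpha-1)})$ |
| $\tilde O(W)$ | – | $\tilde O(W)$, by [16] |

The experiments in [16] use top-$k$ search. Call a top-$k$ algorithm a *traversal* if it determines the quality of every pattern except those that it prunes. It may prune a pattern when a local estimate at one of the generalizations is at most the $k$-th best quality found so far. The order is arbitrary, so this covers levelwise, depth-first, reverse depth-first and best-first branch-and-bound.

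**Corollary 1.** *The bounds of Theorem 3 hold for every top-$k$ traversal that is implemented as a scan algorithm, for every $k\ge1$.*

*Proof.* By Lemma 1, no quality in $D_x$ exceeds $\theta$, while the local estimates at all $P\ne\Sigma$ do. So the traversal prunes nothing and determines every quality. Let it write a pattern whenever it finds the quality $\theta$, and suppress its own output. It then solves the listing task with the same memory and work. □

## 7 Conclusions

For listing generalization-aware subgroups by scans or count queries, the algorithm of Lemmerich, Becker and Puppe cannot keep its near-linear work with polynomially less memory. With polynomial memory, the optimal exponent is $\log_2 3$. The hard datasets use patterns whose length is linear in the number of selectors. Long patterns are necessary for such a bound, since under a length limit $d$ recomputation costs at most $2^d$ evaluations per candidate.

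Two questions remain open. Our upper and lower exponents do not match for memory $W^\sigma$ with $0<\sigma<1$. For top-$k$ search with small $k$, our bounds cover traversals only, and an algorithm might find the best pattern without scoring all unpruned ones.
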